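\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Softmax}{Softmax}
\newcommand{\smin}{\sigma_{\min}}

\title{Two-Group Proofs for Draft-based Approximate Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small draft model can tell a large language model which parts of a long prompt to keep. \citet{galim} support this practice with three error bounds for an attention layer. We prove all three from one observation: when the keys are split into two groups, attention becomes a function of one real variable. The main bound, on \textbf{lookahead importance scores}, follows from a single identity and the fact that $\tanh$ has slope at most one. It holds in $\ell_1$ with the constant originally given for $\ell_2$. The two bounds on \textbf{draft attention} follow from prompts with only two distinct tokens. One turns out to need no sparsity, and the other holds with error zero.
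\end{abstract}

\section{Introduction}

Long prompts make Transformer inference expensive, so many systems discard the tokens or key-value (KV) pairs that they expect to receive little attention. \citet{galim} make this prediction with a draft model. Their method SpecKV scores KV pairs using drafted output tokens, and their method SpecPC scores prompt tokens using the draft's own attention.

Their Theorem~1, which we take as the main theorem, justifies SpecKV. Its proof computes the softmax Jacobian, bounds an operator norm by a variance, and integrates along a segment. Their Theorems~2 and~3 justify SpecPC. The former uses a tool from compressed sensing. The latter has the longest proof of the three, which inverts softmax on a prompt built from a singular value decomposition (SVD).

We keep their numbering and contribute the following:
\begin{enumerate}
\item A proof of Theorem~1 with no Jacobian, integral, variance or entropy inequality. The attention error is written exactly as a difference of two values of $\tanh$.
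\item A proof of Theorem~2 that makes no use of sparsity, and so covers the approximately sparse attention of the original statement.
\item A one-paragraph proof of Theorem~3, which removes its column space assumption and replaces its exponential constant by zero.
\end{enumerate}

\section{Related Work}

\begin{table}[h]
\centering\small
\caption{What each proof uses.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{Route} & \textbf{Ingredients}\\
\midrule
Theorem 1 & \citet{galim} & Jacobian, variance bound, line integral\\
 & \citet{kang} & Jacobian, mean absolute deviation, line integral\\
 & \citet{nesterov} & Strong convexity of entropy, duality\\
 & \citet{cohen,wu} & Sharp extremal bound on total variation\\
 & \textbf{This paper} & One identity, $|\tanh'|\le1$\\
\midrule
Theorem 2 & \citet{galim} & One-token prompts, exact sparsity, restricted isometry\\
 & \textbf{This paper} & Two distinct tokens, a lower bound on one token's norm\\
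\midrule
Theorem 3 & \citet{galim} & SVD, inverse softmax bound, centering, Jacobian bound\\
 & \textbf{This paper} & Two distinct tokens\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Softmax Stability}
It is well known that softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. This follows from the strong convexity of entropy \citep{nesterov}, or from integrating the Jacobian \citep{kang}. \citet{cohen} prove a sharp nonlinear form, a $\tanh$ bound on total variation in terms of the Hilbert projective metric. Closest to our proof is the work of \citet{wu}. They prove the linear bound by interpolation, and the sharp bound by passing to the set on which one distribution exceeds the other. We use the same standard split. Neither the inequality nor the split is ours. Our simplification is to express the error exactly through the logarithms of the two unnormalized group sums, from which the linear bound can be read off.

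\paragraph{Probing Attention Layers}
\citet{bhatt} recover an attention head from prompts of lengths one and two, on which softmax reduces to a sigmoid. \citet{kim} separate several heads by repeating a token. Our prompts use both devices. We also scale the two tokens reciprocally and let their multiplicities grow, which gives exact conclusions from outputs that agree only approximately. The factor $\sqrt n$ behind Theorem~3 is akin to the $\sqrt n$ growth of the Lipschitz constant of attention found by \citet{castin}. Table~\ref{tab} compares the proofs.

\section{Proposed Framework: Two-Group Attention}

Suppose the exponentiated logits sum to $e^g$ on one group of keys and to $e^h$ on the rest. The first group then receives attention $e^g/(e^g+e^h)$, and its lead over the second is
\begin{equation}\label{eq:lead}
\frac{e^g-e^h}{e^g+e^h}=\tanh\frac{g-h}{2}.
\end{equation}
For Theorem~1 we group the keys by the sign of the error. For Theorems~2 and~3 we choose prompts that consist of two groups from the start.

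Throughout, a prompt is a real matrix $X$ with $d$ columns and rows $x_j^T$, and $M=W_qW_k^T/\sqrt d$. For matrices, $\|\cdot\|_2$ is the spectral norm, and $\|X\|_{\infty,2}=\max_j\|x_j\|_2$. Singular values that appear in a denominator are assumed positive.

\subsection{Justification for Lookahead Importance Scores}

Let $x_i^{(o)}$ and $\hat x_i^{(o)}$, for $1\le i\le n_{\rm out}$, be the embeddings of the true and drafted output tokens. The true and estimated importance scores are
\[
s=\frac1{n_{\rm out}}\sum_i\Softmax\big(XM^Tx_i^{(o)}\big),\qquad
\hat s=\frac1{n_{\rm out}}\sum_i\Softmax\big(XM^T\hat x_i^{(o)}\big).
\]

\begin{theorem}\label{t1}
Suppose that $\max_i\|x_i^{(o)}-\hat x_i^{(o)}\|_2\le\epsilon$ and $\|X\|_{\infty,2}\le\sqrt d$. Then
\[
\|s-\hat s\|_2\le\|s-\hat s\|_1\le\epsilon\|W_qW_k^T\|_2 .
\]
\end{theorem}

The $\ell_2$ bound is the statement of \citet{galim}; the proof is in Appendix~\ref{p1}. The $\ell_1$ constant cannot be lowered. With $d=1$, $M=1$, keys $\pm1$, true query $\epsilon/2$ and drafted query $-\epsilon/2$, the error is $2\tanh(\epsilon/2)$, which is asymptotic to $\epsilon$ as $\epsilon\to0$.

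\subsection{Justification for Draft Attention}

The target layer computes $A=\Softmax(XMX^T)$ row by row and outputs $Y=AXW_v$. Write $a_i^T$ and $y_i^T$ for the rows of $A$ and $Y$. Hats denote the same objects for the draft layer. Output error is measured either by rows or in spectral norm:
\begin{align}
\max_i\|y_i-\hat y_i\|_2&\le\epsilon\|X\|_{\infty,2},\tag{R}\label{R}\\
\|Y-\hat Y\|_2&\le\epsilon\|X\|_2.\tag{S}\label{S}
\end{align}
These conditions are imposed on all prompts. \citet{galim} state this quantifier in Theorem~3. In Theorem~2 they leave it implicit, and their proof applies the hypothesis to prompts other than the given one. Appendix~\ref{ext} shows that Theorem~2 is false if \eqref{R} is assumed at a single prompt, and also treats hypotheses restricted to short prompts.

A matrix $B$ has the restricted isometry property (RIP) with parameters $(2k,\delta)$, where $k\ge1$ and $0\le\delta<1$, if $(1-\delta)\|v\|_2^2\le\|Bv\|_2^2\le(1+\delta)\|v\|_2^2$ for every $2k$-sparse $v$ \citep{candes}.

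\begin{theorem}\label{t2}
Suppose that \eqref{R} holds for all prompts. If $c>0$ and $cX^T$ has the RIP with parameters $(2k,\delta)$, then on the prompt $X$,
\begin{equation}\label{eq:rip}
\|a_i-\hat a_i\|_2\le\frac{2c\epsilon\|X\|_{\infty,2}}{\smin(W_v)(1-\delta)}\qquad\text{for every } i.
\end{equation}
\end{theorem}

The original statement also takes $a_i$ and $\hat a_i$ to be approximately $k$-sparse, and its proof takes them to be exactly so. Neither is needed, because the hypothesis forces $M=\hat M$ or $\epsilon\ge\|W_v\|_2$ (Appendix~\ref{p2}).

\begin{theorem}\label{t3}
Suppose that \eqref{S} holds for all prompts and that $W_v$ and $\hat W_v$ are nonzero. Then $M=\hat M$, and hence $a_i=\hat a_i$ for every prompt and every $i$.
\end{theorem}

The proof is in Appendix~\ref{p3}. The original statement assumes in addition that the columns of $W_q,W_k,\hat W_q,\hat W_k$ lie in the column space of $W_v$, and concludes that
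\begin{equation}\label{eq:old}
\|a_i-\hat a_i\|_2\le 2\epsilon d\,\frac{\sigma_{\max}(W_v)^2}{\smin(W_v)}
\exp\!\left(2\max\left\{\frac{\|W_q\|_2\|W_k\|_2}{\smin(W_v)^2},\frac{\|\hat W_q\|_2\|\hat W_k\|_2}{\smin(\hat W_v)^2}\right\}\right)\|X\|_{\infty,2}^2 .
\end{equation}
Both value matrices are nonzero whenever the right side is defined, so Theorem~\ref{t3} contains this statement.

\section{Discussion}

Splitting the keys into two groups removes the matrix calculus from the analysis of \citet{galim}. For Theorem~1 it leaves one displayed line in place of the Jacobian argument. The saving over the two-group argument of \citet{wu} is smaller, and comes from not passing through the sharp bound. The largest saving is in Theorem~3, where no matrix estimate remains to be made.

\paragraph{Limitations and Future Work}
Like the originals, these results concern one attention head. Our proofs of Theorems~2 and~3 also show that closeness on all prompts is a very strong assumption, which a real draft model is unlikely to meet. Proposition~\ref{prop} gives a bound under an assumption that allows $M\ne\hat M$ with small $\epsilon$. A guarantee that assumes closeness only on typical prompts would need a different argument.

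\section*{Reproducibility statement}
The appendix contains every proof. None of them relies on a cited result or on numerical computation.

\begin{thebibliography}{9}
\bibitem[Bhattamishra et~al.(2026)]{bhatt}
Satwik Bhattamishra, Kulin Shah, Michael Hahn, and Varun Kanade. Provably learning attention with queries. arXiv:2601.16873, 2026.
\bibitem[Cand\`es \& Tao(2005)]{candes}
Emmanuel Cand\`es and Terence Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51(12):4203--4215, 2005.
\bibitem[Castin et~al.(2024)]{castin}
Val\'erie Castin, Pierre Ablin, and Gabriel Peyr\'e. How smooth is attention? In \emph{ICML}, 2024. arXiv:2312.14820.
\bibitem[Cohen \& Fausti(2024)]{cohen}
Samuel N. Cohen and Eliana Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, version of 2024.
\bibitem[Galim et~al.(2025)]{galim}
Kevin Galim, Ethan Ewer, Wonjun Kang, Minjae Lee, Hyung Il Koo, and Kangwook Lee. Draft-based approximate inference for LLMs. arXiv:2506.08373, 2025.
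\bibitem[Kang \& Guo(2026)]{kang}
Jinho Kang and Yunhui Guo. CAMA: Calibrated anti-collapse marginal alignment for test-time adaptation of vision-language models. arXiv:2611.28461, 2026.
\bibitem[Kim \& Kim(2026)]{kim}
Sunyeop Kim and Insung Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
\bibitem[Nesterov(2005)]{nesterov}
Yurii Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103(1):127--152, 2005.
\bibitem[Wu \& Xu(2026)]{wu}
Lan Wu and Bruce Changlong Xu. Behavioral consistency in machine learning. arXiv:2606.07581, 2026.
\end{thebibliography}

\appendix

\section{Mathematical Proofs}

\subsection{Proof of Theorem~\ref{t1}}\label{p1}

\begin{proof}
Let $p=\Softmax(z)$ and $\hat p=\Softmax(\hat z)$, where $\|z-\hat z\|_\infty\le\eta$. We show that $\|p-\hat p\|_1\le\eta$. We may assume $p\ne\hat p$, so that $S=\{j:p_j>\hat p_j\}$ and its complement are nonempty. Define $g$ and $h$ by $e^g=\sum_{j\in S}e^{z_j}$ and $e^h=\sum_{j\notin S}e^{z_j}$, and define $\hat g,\hat h$ likewise from $\hat z$. Each summand changes by a factor in $[e^{-\eta},e^\eta]$, so $|g-\hat g|\le\eta$ and $|h-\hat h|\le\eta$. By the choice of $S$, identity \eqref{eq:lead}, and $|\tanh'|\le1$,
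\begin{equation}\label{eq:main}
\|p-\hat p\|_1=\sum_{j\in S}(p_j-\hat p_j)-\sum_{j\notin S}(p_j-\hat p_j)
=\tanh\frac{g-h}2-\tanh\frac{\hat g-\hat h}2\le\eta .
\end{equation}
The logits of the $i$th true and drafted queries differ by $|(x_i^{(o)}-\hat x_i^{(o)})^TMx_j|\le\epsilon\|W_qW_k^T\|_2$. Apply \eqref{eq:main} with this bound as $\eta$, and average over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}\label{p2}

The following calculation serves both remaining theorems.

\begin{lemma}\label{probe}
Fix $u\in\mathbb R^d$, a unit vector $w\in\mathbb R^d$, and integers $m,n\ge1$. Put
\[
\beta=u^TMw,\qquad \alpha=\frac{me^\beta}{me^\beta+n},\qquad
r=\alpha W_v^Tw-\hat\alpha\hat W_v^Tw,
\]
where $\hat\beta,\hat\alpha$ are defined likewise from $\hat M$. If \eqref{R} holds for prompts of length $m+n$, then $\|r\|_2\le\epsilon$. If \eqref{S} does, then $\|r\|_2\le\epsilon\sqrt{m/n}$.
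\end{lemma}

\begin{proof}
Let $X$ consist of $m$ copies of $tw$ followed by $n$ copies of $u/t$, and let $t\to\infty$. Each of the last $n$ queries has logit $\beta$ on the first $m$ keys and logit $u^TMu/t^2\to0$ on the others. Its total attention to the first group therefore tends to $\alpha$, and in the draft to $\hat\alpha$. Hence $(y_i-\hat y_i)/t\to r$ in each of these $n$ rows. Also $\|X\|_{\infty,2}/t\to1$ and $\|X\|_2/t\to\sqrt m$. Dividing by $t$ and keeping only these rows, \eqref{R} gives $\|r\|_2\le\epsilon$ and \eqref{S} gives $\sqrt n\,\|r\|_2\le\epsilon\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
If $M=\hat M$, the left side of \eqref{eq:rip} is zero. Otherwise, take any unit $w$ with $Mw\ne\hat Mw$. Given $L>1$, choose $u$ with $e^{\beta-\hat\beta}>L^2$, and then a rational $n/m$ between $Le^{\hat\beta}$ and $e^\beta/L$. This gives $\alpha\ge L/(L+1)$ and $\hat\alpha\le1/(L+1)$. Letting $L\to\infty$ in Lemma~\ref{probe} yields $\|W_v^Tw\|_2\le\epsilon$. Such $w$ are dense in the unit sphere, so $\smin(W_v)\le\|W_v\|_2\le\epsilon$.

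The RIP, applied to a coordinate vector, gives $c\|X\|_{\infty,2}\ge\sqrt{1-\delta}\ge1-\delta$. The right side of \eqref{eq:rip} is thus at least $2$, which bounds the distance between any two probability vectors.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}\label{p3}

\begin{proof}
Suppose $M\ne\hat M$. Choose a unit $w$ outside the kernels of $M-\hat M$, $W_v^T$ and $\hat W_v^T$, which are three proper subspaces. Choose $v$ with $v^TMw\ne v^T\hat Mw$. The hypotheses are symmetric in the two layers, so we may assume $|v^TMw|\ge|v^T\hat Mw|$. After rescaling $v$, we have $v^TMw=1$ and $\gamma:=v^T\hat Mw<1$. Lemma~\ref{probe} with $m=1$ and $u=(\log n)v$ gives
\[
\Big\|\frac12\,W_v^Tw-\frac{n^\gamma}{n^\gamma+n}\,\hat W_v^Tw\Big\|_2\le\frac{\epsilon}{\sqrt n}.
\]
Letting $n\to\infty$ gives $W_v^Tw=0$, a contradiction.
\end{proof}

\section{Extended Analysis of the Hypotheses}\label{ext}

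The proofs above do not depend on this section. It examines what happens when \eqref{R} or \eqref{S} is assumed on fewer prompts.

\subsection{Theorem~\ref{t2} on Fewer Prompts}

A single prompt is not enough. Take $X=W_v=M=I_2$ and $\hat M=2I_2$. Then $A$ and $\hat A$ are distinct and invertible, and $X^T$ is an isometry. With $\hat W_v=\hat A^{-1}A$ we get $Y=\hat Y$. So \eqref{R} holds at $X$ with $\epsilon=0$, while \eqref{eq:rip} fails (take $c=1$ and $k=2$).

If $a_i,\hat a_i$ are exactly $k$-sparse and $W_v$ has rank $d$, it suffices to assume \eqref{R} at $X$ and on one-token prompts. The argument is that of \citet{galim}, condensed to one identity. With $\bar x=X^T\hat a_i$,
\[
W_v^TX^T(a_i-\hat a_i)=(y_i-\hat y_i)-(W_v-\hat W_v)^T\bar x .
\]
The last term is the output error on the one-token prompt $\bar x^T$, and $\|\bar x\|_2\le\|X\|_{\infty,2}$. The right side therefore has norm at most $2\epsilon\|X\|_{\infty,2}$. By the RIP, the left side has norm at least $\smin(W_v)\sqrt{1-\delta}\,\|a_i-\hat a_i\|_2/c$. This gives \eqref{eq:rip}.

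\subsection{Theorem~\ref{t3} on Fewer Prompts}

Any proof of \eqref{eq:old} must use prompts of unbounded length. Take $d=1$, $W_q=W_k=0$, $W_v=1$ and $\hat W_q=\hat W_k=\hat W_v=L>0$. On prompts of length at most $N$, both attention matrices have norm at most $\sqrt N$, so \eqref{S} holds with $\epsilon=(1+L)\sqrt N$. On $X=(1/L,0)^T$ we have $a_1=(\frac12,\frac12)$ and $\hat a_1=(\frac e{e+1},\frac1{e+1})$ for every $L$. But the right side of \eqref{eq:old} is $2e^2(1+L)\sqrt N/L^2$, which tends to zero as $L\to\infty$.

The original proof invokes \eqref{S} only at lengths $1$ and $d$, so it has a gap. In particular, it bounds the draft logits using $\smin(\hat W_v)$ on a prompt whose norm is $1/\smin(W_v)$. Theorem~\ref{t3} shows that the statement is true nevertheless. With the denominator corrected, two tokens suffice.

\begin{proposition}\label{prop}
Suppose that \eqref{S} holds for prompts of length at most two, and that the columns of $W_k$ and $\hat W_k$ lie in the column space of $W_v$. Put $\kappa=\max\{\|M\|_2,\|\hat M\|_2\}$ and $\sigma=\smin(W_v)$. Then on every prompt,
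\[
\|a_i-\hat a_i\|_1\le\frac{4e\kappa\epsilon}{\sigma}\,\|X\|_{\infty,2}^2 .
\]
\end{proposition}

\begin{proof}
Assume $M\ne\hat M$, and take unit singular vectors $v,w$ with $v^T(M-\hat M)w=\|M-\hat M\|_2$. The vector $w$ lies in the column space of $(M-\hat M)^T$, hence in that of $W_v$, so $\|W_v^Tw\|_2\ge\sigma$. One-token prompts give $\|W_v-\hat W_v\|_2\le\epsilon$.

Apply Lemma~\ref{probe} with $m=n=1$ and $u=v/\kappa$. Since $r=(\alpha-\hat\alpha)W_v^Tw+\hat\alpha(W_v-\hat W_v)^Tw$, we get $|\alpha-\hat\alpha|\le2\epsilon/\sigma$. Both $\beta$ and $\hat\beta$ lie in $[-1,1]$, where the sigmoid has slope at least $e/(1+e)^2\ge1/(2e)$. Therefore $\|M-\hat M\|_2=\kappa(\beta-\hat\beta)\le4e\kappa\epsilon/\sigma$. Now apply \eqref{eq:main} with $\eta=\|M-\hat M\|_2\|X\|_{\infty,2}^2$.
\end{proof}

Since $ex\le e^x$, we have $4e\kappa/\sigma\le2\sigma\exp(2\kappa/\sigma^2)$. Proposition~\ref{prop} thus implies \eqref{eq:old} with $\smin(W_v)$ in both denominators of the exponent.

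\end{document}
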